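# False Holes from the Bottleneck Bootstrap, and a Uniformly Valid Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small holes found by the distance-to-measure (DTM) and Robust Density-Aware Distance (RDAD) filtrations are usually tested with the bottleneck bootstrap, whose validity is open for both. We show that it fails when the smoothing is fine enough to resolve small holes. For RDAD, whatever the positive Lipschitz density on the observation window, the bootstrap radius is asymptotically $\sqrt2-1$ times the true error. The coverage tends to zero, and at least $(N/k)^{0.31}$ false holes are reported, where $N$ is the sample size and $k$ is the number of neighbors. An oracle with fresh samples does worse. DTM fails as well, even for Morse densities. At fixed mass, the method is valid for a Morse DTM with distinct critical values, and invalid for the uniform distribution on a ball. Finally, a modified bootstrap is proposed for fixed mass. It is valid uniformly over all distributions on a ball and loses nothing in the Morse case.

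## 1 Introduction

A small hole in a dataset is useful only if it can be told apart from the gaps that random sampling leaves everywhere. Siu, Samorodnitsky, Yu and Yao [1] approach this in two steps. They magnify holes in dense regions with the scale-invariant RDAD filtration. They then select the significant ones with the *bottleneck bootstrap* of Chazal et al. [2], which measures how far the persistence diagram moves when the data are resampled.

The second step has no theoretical justification. It is proved valid in [2] only for a kernel density estimator with fixed bandwidth, under a Morse assumption. The question is raised for RDAD in the discussion of [1], which notes that it is difficult even for DTM. The method is also used in clustering [3] and in inference on maximal persistence [4].

The answer is negative at small scales. Resampling reproduces the size of the noise in the filtration function correctly, but the diagram moves by at most $\sqrt2-1$ times that size. Since $2(\sqrt2-1)<1$, polynomially many noise holes pass the significance threshold. For RDAD no special density is needed, because scale invariance makes the population function nearly constant wherever the density is positive and Lipschitz. The precise statement is Theorem 1.

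When the mass parameter is held fixed, the answer depends on the distribution. Theorem 2 proves validity for DTM in the Morse case and gives a counterexample outside it.

At fixed mass the method can be repaired. We prove that a diagram responds to a perturbation only through its values at critical points, and we bootstrap the perturbation on an estimate of the critical set. Theorem 3 shows that this is valid uniformly over all distributions on a ball. It covers DTM, and RDAD with weights estimated from a separate sample.

Section 2 reviews the background and earlier work. Section 3 defines the proposed bootstrap, and Section 4 states the results. Sections 5 and 6 contain a discussion and the conclusion. All proofs are in Appendix A.

## 2 Background

### 2.1 Persistent Homology

Throughout, $D\ge2$, homology has field coefficients, and "whp" means with probability tending to one. A *window* is a compact convex subset of $\mathbb R^D$ with nonempty interior.

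For a continuous function $g$ on a window, $\mathrm{Dgm}_q(g)$ is the degree-$q$ diagram of its sublevel filtration. We write $W_q(g,g')$ for the bottleneck distance in degree $q$, and $W=\max_{0\le q<D}W_q$. Distances in the diagram plane are in the sup-norm. A *hole* is a point of $\mathrm{Dgm}_{D-1}$.

We use the following standard facts [5].

- Only finitely many points have persistence above any positive number. The only infinite point is $(\min g,\infty)$, in degree $0$.
- If the inclusion $\{g\le b\}\subseteq\{g\le d\}$ has rank $n$ in degree $q$, then at least $n$ points have birth at most $b$ and death at least $d$.
- If two persistence modules are $\varepsilon$-interleaved, their diagrams are within distance $\varepsilon$. In particular, $W(g,g')\le\|g-g'\|_\infty$.

### 2.2 Specific Filtrations

Let $P$ be the law of a point $X$ carrying a weight $V>0$, and let $0<m<1$. The mean of the lowest $m$-fraction of $V|X-x|^2$ is

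$$
g_P(x)=\min_{\nu}\frac1m\int v|y-x|^2\,d\nu(y,v)=\max_{t\ge0}P\varphi_{x,t},
\qquad
\varphi_{x,t}(y,v)=t-\frac{(t-v|y-x|^2)_+}{m}.
\tag{1}
$$

Here $P\varphi=\int\varphi\,dP$, and $\nu$ ranges over measures of mass $m$ with $\nu\le P$. For the first formula see [1, 6], and for the second see [7]. The maximizers $t$ are the $m$-quantiles of $V|X-x|^2$.

The choice $V=1$ gives $DTM^2$. If $X$ has density $f$, the choice $V=f(X)^{2/D}$ gives $RDAD^2$. The empirical versions use the empirical measure of $X_1,\dots,X_N$, with $m=k/N$. Empirical RDAD also replaces $f(X_i)$ by

$$
\hat f(X_i)=\frac{k_{\rm den}}{N\omega_Dd_i^D},
$$

where $d_i$ is the distance from $X_i$ to its $k_{\rm den}$-th nearest neighbor and $\omega_D$ is the volume of the unit ball.

A function $g$ is *semiconcave* if $g-\Lambda|\cdot|^2$ is concave for some $\Lambda$. A vector $p$ is then a *supergradient* at $x$ if

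$$
g(y)\le g(x)+\langle p,y-x\rangle+\Lambda|y-x|^2\quad\text{for all }y.
$$

The point $x$ is *critical* if $0$ is a supergradient there. By (1), $g_P$ is semiconcave with $\Lambda=1$ whenever $V\le1$.

### 2.3 Bootstrapping

Fix $0<\alpha<1$. Let $\hat\rho$ estimate a filtration function $\rho$, and let $\rho^*$ be recomputed from $N$ points drawn from the sample with replacement.

The *bootstrap radius* $\hat r$ is the conditional $(1-\alpha)$-quantile of the bottleneck distance between $\rho^*$ and $\hat\rho$. The *oracle radius* $\hat r_{\rm or}$ of [1] uses an independent sample in place of the resample. In either case, the confidence set is the bottleneck ball of that radius about the empirical diagram. A hole is *reported* if its persistence exceeds twice the radius.

**Earlier work.** Bootstrapping $\|\rho^*-\hat\rho\|_\infty$ instead gives conservative sets [2, 8]. For DTM this is proved under regularity conditions on the quantiles. The ordinary bootstrap is known to fail for Betti numbers of point clouds [9, 10]. In our setting, by contrast, it remains accurate for the filtration function itself. Bootstrap inconsistency for non-differentiable maps is a general phenomenon [11, 12], but that theory does not give the size of the failure for diagrams.

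Our proofs borrow three ideas. Bootstrapping a supremum over an estimated contact set comes from econometrics [13]. Following a diagram along a segment of functions is the method of [14]. Bounding a minimax matching by Hall's theorem and a union bound goes back at least to [15].

## 3 Proposed Bootstrap

In this section $m$ is fixed. The data are $N$ independent weighted points with law $P$ on $\mathbb B\times(0,1]$, where $\mathbb B$ is the closed unit ball. Diagrams are computed on the window $K=2\mathbb B$. Let $P_N$ and $P_N^*$ be the empirical measures of the sample and of a resample. Put $g=g_P$, $\hat g=g_{P_N}$ and $g^*=g_{P_N^*}$.

For $(x,t)\in\Theta=K\times[0,9]$, define

$$
\Delta_P(x,t)=\max_{y\in K}\big[g_P(y)-|y-x|^2\big]-P\varphi_{x,t}\ \ge0 .
$$

For $x\in\mathbb B$, this vanishes exactly when $x$ is critical and $t$ is a maximizer in (1).

**Definition 1 (Critical bootstrap).** Let

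$$
\hat\Theta=\{(x,t)\in\Theta:\ x\in\mathbb B,\ \Delta_{P_N}(x,t)\le N^{-1/3}\}.
$$

The *critical radius* $\tilde r$ is the conditional $(1-\alpha)$-quantile of

$$
\sup_{(x,t)\in\hat\Theta}\big|(P_N^*-P_N)\varphi_{x,t}\big| .
$$

The set $\hat\Theta$ is computed once, and no diagram is computed for the resamples.

## 4 Properties

### 4.1 False Holes at Small Scales

#### 4.1.1 Example

Suppose that $M$ unknown values, all equal to zero, are observed with independent standard normal errors. The largest observation is about $a=\sqrt{2\log M}$. Resampling adds a second independent error, which doubles the variance and raises the maximum to about $\sqrt2\,a$. So the maximum moves by only $(\sqrt2-1)a$, although its error is $a$.

The same bound turns out to hold for an entire diagram. Proving it requires matching all the long bars with bars created at unrelated locations.

#### 4.1.2 Setup and Assumptions

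Let $f$ be a compactly supported density that is bounded away from zero on $\{f>0\}$. Assume that $f$ is positive and Lipschitz on a neighborhood of a window $Q$. Diagrams are computed on $Q$. Let $k/\log N\to\infty$, and consider two cases.

- **(R)** $\rho$ is RDAD, $k\le N^{2/(D+2)}$, and $k_{\rm den}/k\to\kappa^D\in(0,\infty)$. Put $\zeta=1$.
- **(D)** $\rho$ is DTM and $k=o(\log^3N)$. Put $\zeta=f^{-1/D}$, and assume that the diagrams of $\zeta$ on $Q$ have finitely many points.

Write $d\ell=du/\omega_D$. In case (R), let

$$
\psi(z)=\frac{D+2}{2D}\left[\frac{2}{D\kappa^D}\int_{B(0,1)\cap B(z,\kappa)}|u|^2\,d\ell(u)-(1-|z|^2)_+\right].
$$

In case (D), omit the integral term. Either way, $\psi$ is nonzero, Lipschitz and compactly supported. Set $M=N/k$ and

$$
R_N=\sqrt{\frac D{D+2}}\,(\omega_DM)^{-1/D},
\qquad
a_N=R_N\,\|\psi\|_{L^2(\ell)}\,\max_Q\zeta\ \sqrt{\frac{2\log M}{k}} .
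$$

The radii $\hat r$ and $\hat r_{\rm or}$ may be computed with either $W_{D-1}$ or $W$.

#### 4.1.3 Results

**Theorem 1 (The $\sqrt2-1$ law).** *In both cases, the following hold for every $\varepsilon>0$.*

*(a) Both $\|\hat\rho-\rho\|_\infty/a_N$ and $\|\rho^*-\hat\rho\|_\infty/a_N$ tend to $1$ in probability, but*

$$
\hat r\le(\sqrt2-1+o_P(1))\,a_N,\qquad \hat r_{\rm or}=o_P(a_N).
$$

*(b) Whp, the bootstrap reports at least $M^{8\sqrt2-11-\varepsilon}$ holes and the oracle reports at least $M^{1-\varepsilon}$. The function $\rho$ has only $O(1)$ holes of persistence above $\varepsilon a_N$, and eventually none in case (R).*

*(c) The probability that either confidence set contains $\mathrm{Dgm}_{D-1}(\rho)$ tends to $0$.*

*(d) In case (R), $\hat r/a_N\to\sqrt2-1$ and $W(\hat\rho,\rho)/a_N\to1$ in probability.*

Here $8\sqrt2-11=0.3137\ldots$ In case (R), $a_N$ does not depend on $f$. Part (d) also identifies the exact correction for RDAD. The radius $c\hat r$ covers the diagrams in all degrees whp if $c>1+\sqrt2$, and fails to do so whp if $c<1+\sqrt2$.

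### 4.2 Fixed Mass

We return to the setting of Section 3, with $V=1$, so that $g=DTM^2$. This is the regime of [2].

**Theorem 2.**

*(a) Suppose that $P$ has a density and connected support, and that $g$ is a Morse function with distinct critical values. Then the coverage of the bottleneck bootstrap tends to $1-\alpha$. This holds for $W$, and for each $W_q$ such that $\mathrm{Dgm}_q(g)$ is nonempty.*

*(b) Let $P$ be uniform on $\mathbb B$. Then $g$ has no holes, yet for the bootstrap based on $W_{D-1}$ or $W$,*

$$
\lim_{m\to0}\ \liminf_{N\to\infty}\ \Pr\big(\text{at least }m^{-0.31}\text{ holes are reported}\big)=1 .
$$

### 4.3 Validity of the Proposed Bootstrap

**Theorem 3 (Uniform validity).**

*(a) For every $\varepsilon>0$,*

$$
\liminf_{N\to\infty}\ \inf_P\ \Pr\big(W(\hat g,g)\le\tilde r+\varepsilon N^{-1/2}\big)\ge1-\alpha,
$$

*where the infimum is over all probability measures on $\mathbb B\times(0,1]$.*

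*(b) Under the assumptions of Theorem 2(a), let $\hat r$ be computed with $W$. Then $\tilde r/\hat r\to1$ in probability, and $\Pr(W(\hat g,g)\le\tilde r)\to1-\alpha$.*

Part (a) allows atoms, singular supports, flat regions and non-unique quantiles.

For RDAD, take $V=(\hat f(X)/\|\hat f\|_\infty)^{2/D}$, where $\hat f$ is any positive bounded estimate built from an independent pilot sample. By uniformity, the theorem applies conditionally on the pilot, however it varies with $N$.

### 4.4 Further Properties

Theorem 1 rests on the fact that two copies of a Gaussian field can have nearly the same diagram while being far apart as functions.

**Proposition 4 (Concentration).** *Let $Y,Y'$ be continuous Gaussian fields on a window, with the same law and arbitrary dependence. Suppose that their variance is at most $\sigma^2$. Let $\mathcal R$ be a union of $J$ closed axis-parallel squares of side $\delta$. Let $p$ be the probability that some finite point of $\mathrm{Dgm}_q(Y)$ lies outside $\mathcal R$. Then*

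$$
\Pr\big(W_q(Y,Y')>3\delta\big)\le2p+2^{J+2}e^{-\delta^2/2\sigma^2}.
$$

Next, let $h\to0$ and $a=\sqrt{2D\log(1/h)}$. Call a family $Z=Z_h$ of continuous centered Gaussian fields on a fixed window a *local noise* if, for some constant $C$:

- $\operatorname{Var}Z(x)$ converges uniformly to a continuous function with maximum $1$;
- $E(Z(x)-Z(y))^2\le C|x-y|^2/h^2$;
- $\operatorname{Cov}(Z(x),Z(y))=0$ whenever $|x-y|>Ch$.

**Proposition 5.** *Let $Z$ be a local noise, $Z'$ an independent copy, and $Z''$ any copy. Let $\mu=\lambda\zeta$, where $\zeta$ is a fixed Lipschitz function with finite diagrams and $0\le\lambda=o(a^3)$. Suppose that the continuous random functions $Y,Y^*,Y^\circ$ equal*

$$
\mu+Z,\qquad \mu+Z+Z',\qquad \mu+Z''
$$

*respectively, up to $o_P(a)$ in sup-norm. Then:*

*(i) $\|Z\|_\infty/a\to1$ in probability.*

*(ii) If $0<s<1$ and $\gamma<1-s^2$, then whp $Y$ has at least $h^{-D\gamma}$ holes of persistence above $sa$.*

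*(iii) $W(Y^\circ,Y)=o_P(a)$ and $W(Y^*,Y)\le(\sqrt2-1+o_P(1))a$.*

*(iv) If $\mu=0$, then $W_{D-1}(Y^*,Y)/a\to\sqrt2-1$ and $W(Y,0)/a\to1$ in probability.*

Theorem 3 rests on a refinement of the stability theorem.

**Proposition 6 (Localized stability).** *Let $g_0,g_1$ be semiconcave on $\mathbb R^D$. Suppose that every supergradient $p$ of either function at every $x\in\partial K$ satisfies $\langle p,x\rangle>0$. Let $\mathcal C$ be the set of points of $K$ that are critical for some $g_\tau=(1-\tau)g_0+\tau g_1$ with $0\le\tau\le1$. Then, on $K$,*

$$
W(g_0,g_1)\le\sup_{\mathcal C}|g_1-g_0| .
$$

## 5 Discussion

Agreement with the oracle is offered in [1] as evidence that the bootstrap works. Theorem 1 shows that the oracle is not a reliable benchmark. Noise diagrams are highly reproducible, so a reproducible point of a diagram need not be a real hole.

Theorem 1 takes $k$ and $k_{\rm den}$ to be comparable. They are so in most experiments of [1], for example $k=10$ and $k_{\rm den}=14$ at $N=5000$. The theorem does not cover fixed $m$ with slowly growing $k_{\rm den}$, or windows in which $f$ vanishes. A large empty hole may determine the radius by itself, so there is no conflict with the simulations in [1]. The convergence is also expected to be slow, since it is driven by $\log M$.

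For RDAD, Theorem 3 concerns the population filtration with the pilot weights. It does not account for the difference between $\hat f$ and $f$. Extending it to $m\to0$ remains open.

## 6 Conclusion

At fine resolution, the bottleneck bootstrap sees at most a fraction $\sqrt2-1$ of the noise in DTM and RDAD diagrams, and it reports many false holes as a result. At fixed mass it is valid for a Morse DTM with distinct critical values, but not in general. Bootstrapping on the critical set keeps its accuracy in the Morse case and is valid for all distributions on a ball.

## Appendix A. Proofs

Theorems 1–3 are derived first from the propositions of Section 4.4. Those propositions are proved independently in Section A.4.

### A.1 Proof of Theorem 1

In this subsection $P$ is the measure with density $f$. Put

$$
h=M^{-1/D},\qquad L=\log M,\qquad e=\sqrt{L/k}.
$$

The assumptions give $L\asymp\log N$, $e\to0$ and $h\le k^{-1/2}=o(e)$.

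Uniformly in $x\in Q$, as $r\to0$,

$$
P(B(x,r))=f(x)\omega_Dr^D(1+O(r)),\qquad
P\big(f(X)^{1/D}|X-x|\le r\big)=\omega_Dr^D(1+O(r)).
$$

The second estimate uses the lower bound on $f$, which confines $X$ to within $O(r)$ of $x$. Hence

$$
\rho=R_N\zeta\,(1+O(h))=R_N\zeta+o(a_N).
\tag{2}
$$

Multiply all functions by $a/a_N$, where $a=\sqrt{2L}$. In case (R), first subtract the constant $R_N$. By Lemmas 7 and 8 below, the sample, the resample and the oracle sample then satisfy the hypotheses of Proposition 5. In case (R), $\mu=0$. In case (D), $\lambda\asymp\sqrt k=o(a^3)$.

If an event involving a resample has vanishing probability, its conditional probability given the sample tends to zero in probability. So the bounds of Proposition 5 pass to conditional quantiles. Together with (2), this proves (a) and (d).

For (b), apply Proposition 5(ii) with $s$ slightly above $2(\sqrt2-1)$, and note that

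$$
1-4(\sqrt2-1)^2=8\sqrt2-11 .
$$

For the oracle, take $s$ small. The claim about $\rho$ follows from (2) and stability.

For (c), both radii are whp below $0.42a_N$. If $W_{D-1}(\hat\rho,\rho)<0.42a_N$, every empirical hole of persistence above $0.9a_N$ is matched with its own population hole of persistence above $0.06a_N$. The number of the former tends to infinity in probability, while the number of the latter is bounded. ∎

Let $h(x)=(\omega_DMf(x))^{-1/D}$ and $\psi_x(y)=\psi((y-x)/h(x))$.

**Lemma 7 (Linearization).** *Let $\mathcal N$ be the counting measure of the sample or of the resample, and let $\tilde\rho$ be the function computed from it. Uniformly on $Q$,*

$$
\tilde\rho(x)=R_N\zeta(x)\left[1+\frac1k\int\psi_x\,d(\mathcal N-NP)+o_P(e)\right].
$$

*Proof.* **Counts.** Whp,

$$
|\mathcal N(A)-NP(A)|\le C\big(\sqrt{NP(A)L}+L\big)
\tag{3}
$$

for all cubes, balls and differences of two balls $A$ in a fixed neighborhood of $Q$. To see this, apply Bernstein's inequality to the polynomially many such sets whose parameters lie on a grid of mesh $N^{-2}$. Every other set is sandwiched between two of these. For the resample, apply the same argument conditionally on the sample.

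Assume (3) from now on. All estimates below are uniform in $x\in Q$.

Let $\nu$ be the image of $\mathcal N/k$ under $y\mapsto u=(y-x)/h(x)$, and let $\xi=\nu-\ell$. On bounded sets, the image of $NP/k$ has density $1+O(h)$ with respect to $\ell$. So, for sets $A$ of the above kinds in any fixed bounded region,

$$
|\xi(A)|\le Ce\sqrt{\ell(A)}+o(e).
\tag{4}
$$

**Weights.** By (1),

$$
S:=\frac D{D+2}\cdot\frac{\tilde\rho(x)^2}{R_N^2\zeta(x)^2}
=\max_t\left\{t-\int\big(t-|u|^2w(u)\big)_+\,d\nu(u)\right\}.
\tag{5}
$$

In case (D), $w=1$. In case (R), $w(u)=(\kappa_N/d(u))^2$, where $\kappa_N^D=k_{\rm den}/k$ and $d(u)$ is the rescaled neighbor distance.

Consider case (R) and bounded $u$. Applying (4) to balls gives $d(u)=\kappa_N+O(e)$. Applying it to thin annuli then gives

$$
d(u)^D=\kappa_N^D-\xi(B(u,\kappa))+o(e).
$$

Thus $w=1+\beta+o(e)$, where

$$
\beta(u)=\frac{2\,\xi(B(u,\kappa))}{D\kappa^D}.
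$$

By (4) again,

$$
\beta=O(e),\qquad |\beta(u)-\beta(u')|\le Ce|u-u'|^{1/2}+o(e).
\tag{6}
$$

In case (D), put $\beta=0$.

Distant points do not contribute to (5). Indeed, (3) gives $d_i=O(h)$ for points near $Q$. Also $\max_id_i\to0$ in probability, because the support is covered by finitely many arbitrarily small balls of positive mass. So whp all points with $|u|$ above a fixed constant have $|u|^2w(u)>2$.

**Averaging.** For $0\le t\le2$, the concave function in (5) has slope $1-t^{D/2}+O(e)$. Its maximum therefore exceeds its value at $t=1$ by $O(e^2)$.

Outside a shell $\big||u|-1\big|\le Ce$, the integrand at $t=1$ equals

$$
\big(1-|u|^2-|u|^2\beta+o(e)\big)\mathbf 1_{|u|\le1}.
$$

Inside the shell, the error in this formula is $O(e)$, and the shell has $\nu$-mass $O(e)$. Consequently,

$$
S=\frac D{D+2}-\int(1-|u|^2)_+\,d\xi+\int_{|u|\le1}|u|^2\beta\,d\nu+o(e).
$$

In the last integral, $\nu$ can be replaced by $\ell$ at a cost of $o(e)$. To check this, cover the unit ball by cubes of a small fixed side, use (4) and (6) on each, and then let the side tend to zero.

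Fubini's theorem now gives

$$
\frac{D+2}{D}\,S=1+2\int\psi\,d\xi+o(e),
$$

with $\int\psi\,d\xi=O(e)$ by (4). Take square roots and recall that $h=o(e)$. ∎

**Lemma 8 (Gaussian coupling).** *Let*

$$
T(x)=\frac{\zeta(x)}{\max_Q\zeta\ \|\psi\|_{L^2(\ell)}\sqrt k}\int\psi_x\,d(\mathcal N-NP).
$$

*On an enlarged probability space there are a local noise $Z$ and an independent copy $Z'$ with the following property. In sup-norm, $T=Z+o_P(\sqrt L)$ for the sample, and $T=Z+Z'+o_P(\sqrt L)$ for the resample.*

*Proof.* Fix $\delta>0$. Tile a neighborhood of $Q$ by cubes $A_j$ of side $\delta h$, with centers $y_j$ and expected counts $n_j=NP(A_j)\asymp k$.

Replace $\psi_x$ by $\psi_x(y_j)$ on each $A_j$. This changes it by $O(\delta)$ on a set of mass $O(k/N)$. By Bernstein's inequality, whp the change in $T(x)$ is at most $C\delta\sqrt L$ for all $x$ on a grid of mesh $N^{-2}$. For the resample, the inequality is applied conditionally, using (3). The bound extends to all $x$, since $\psi_x(y)$ is $C/h$-Lipschitz in $x$.

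Next, replace the number of draws by an independent Poisson variable of mean $N$. This makes the cube counts independent Poisson variables. It adds or removes $O_P(\sqrt N)$ draws, so the largest change in a count is

$$
O_P(k/\sqrt N+L)=o_P(\sqrt{kL}).
$$

Let $\Pi$ be Poisson with mean $n\asymp k$. Since $n/L\to\infty$, the moderate deviation principle [16] gives

$$
\log\Pr\big(\pm(\Pi-n)>y\sqrt{nL}\big)\sim-y^2L/2\qquad\text{for each }y>0 .
$$

Normal tails have the same asymptotics. Represent $\Pi$ as the increasing quantile transform of a standard normal variable $G$. By monotonicity, $\Pi=n+\sqrt n\,G+o(\sqrt{kL})$ uniformly for $|G|\le C\sqrt L$.

There are $O(M)$ cubes, so whp all their normal variables lie in this range. Hence, uniformly in $j$, the sample counts are

$$
n_j+\sqrt{n_j}\,G_j+o_P(\sqrt{kL}),
$$

with independent standard normal $G_j$.

Repeat this construction for the resample, conditionally on everything so far. Its conditional means are the sample counts, which equal $n_j(1+o_P(1))$. Its counts are therefore

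$$
n_j+\sqrt{n_j}\,(G_j+G_j')+o_P(\sqrt{kL}),
$$

where $(G_j')$ is an independent copy of $(G_j)$.

Define $Z$ by replacing the integral in $T$ with $\sum_j\psi_x(y_j)\sqrt{n_j}\,G_j$, and define $Z'$ likewise from $(G_j')$. Only $O(\delta^{-D})$ terms are nonzero at each $x$. So both approximations hold up to $(C\delta+o_P(1))\sqrt L$.

Finally, let $\delta\to0$ slowly enough with $N$. The variance of $Z$ is a Riemann sum and converges uniformly to $(\zeta/\max_Q\zeta)^2$. The other two properties of a local noise hold because $\psi$ is Lipschitz and compactly supported. ∎

### A.2 Proof of Theorem 2

The following lemma is used here and in Section A.3.

**Lemma 9.** *Let the sample be drawn from $P^{(N)}$, where $P^{(N)}\to P$ weakly on $\mathbb B\times[0,1]$. Then*

$$
\mathbb G_N=\sqrt N(P_N-P^{(N)})\varphi
$$

*converges in law in $C(\Theta)$ to the centered Gaussian process $\mathbb G$ with covariance $\operatorname{Cov}_P(\varphi_\theta,\varphi_{\theta'})$. The conditional law of $\mathbb G_N^*=\sqrt N(P_N^*-P_N)\varphi$ converges to the same limit in probability.*

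*If moreover $P^{(N)}=P$ has connected support, then the maximizer $t(x)$ in (1) is unique and continuous. In that case, uniformly on $K$,*

$$
\sqrt N(\hat g-g)(x)=\mathbb G_N(x,t(x))+o_P(1),\qquad
\sqrt N(g^*-\hat g)(x)=\mathbb G_N^*(x,t(x))+o_P(1).
$$

*Proof.* The functions $\varphi_\theta$ are bounded, continuous and uniformly Lipschitz in $\theta$. Lindeberg's theorem gives the finite-dimensional limits. Hoeffding's inequality and Dudley's entropy bound [17] give tightness.

Since $P_N\to P$ weakly in probability, the claim about $\mathbb G_N^*$ follows from the first claim along almost surely convergent subsequences.

If the support is connected, then $V|X-x|^2$ is supported on an interval, so its $m$-quantile is unique. By compactness, $t(x)$ is continuous and any empirical maximizers $\hat t(x)$ converge to it uniformly. Now (1) gives

$$
\mathbb G_N(x,t(x))\le\sqrt N(\hat g-g)(x)\le\mathbb G_N(x,\hat t(x)).
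\tag{7}
$$

Tightness yields the first expansion. The same argument for $g^*-g$, with $\mathbb G_N+\mathbb G_N^*$, yields the second. ∎

By the first formula in (1), for any law on $\mathbb B\times(0,1]$, all supergradients at points $x\notin\mathbb B$ satisfy $\langle p,x\rangle>0$. Thus all critical points lie in $\mathbb B$, and the boundary hypothesis of Proposition 6 holds.

*Proof of Theorem 2(a).* Let $c_1,\dots,c_n$ be the critical points. Choose smooth functions $\chi_i$ with disjoint supports in the interior of $K$, such that $\chi_i=1$ near $c_i$.

For small $z\in\mathbb R^n$, the function $g_z=g+\sum z_i\chi_i$ is Morse. It has the same critical points, with values $g(c_i)+z_i$. Each critical point supplies exactly one finite endpoint of one bar. The critical values are distinct, so by stability the pairing does not change for small $z$. If $I_q$ indexes the endpoints in degree $q$, then for small $z,z'$,

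$$
W_q(g_z,g_{z'})=\max_{i\in I_q}|z_i-z_i'| .
\tag{8}
$$

Take $z_i=(\hat g-g)(c_i)$. Both $\hat g$ and $g_z$ converge uniformly to $g$, with bounded semiconcavity constants. So the critical points of their convex combinations converge to $\{c_1,\dots,c_n\}$. At those points $\hat g-g_z=o_P(N^{-1/2})$, by Lemma 9.

Proposition 6 therefore gives $W(\hat g,g_z)=o_P(N^{-1/2})$. The same argument applies to $g^*$. Writing $\theta_i=(c_i,t(c_i))$, we obtain from (8)

$$
\sqrt N\,W_q(\hat g,g)=\max_{I_q}|\mathbb G_N(\theta_i)|+o_P(1),\qquad
\sqrt N\,W_q(g^*,\hat g)=\max_{I_q}|\mathbb G_N^*(\theta_i)|+o_P(1).
\tag{9}
$$

For $W$, the maximum is over all $i$.

Since $P$ has a density, no $\varphi_{\theta_i}$ is almost surely constant. The common limit law in (9) therefore has a continuous distribution function that is strictly increasing on $[0,\infty)$. So the bootstrap quantile converges to the correct one. ∎

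*Proof of Theorem 2(b).* Let $h=m^{1/D}$ and $Q_h=(1-h)\mathbb B$. On $Q_h$, the function $g$ is constant and $t(x)=h^2$.

Everywhere, $g$ is radial and $C^1$, with gradient $2(x-\bar y)$, where $\bar y$ is the barycenter of $B(x,\sqrt{t(x)})\cap\mathbb B$. For $x\notin Q_h$, reflect in the hyperplane through $x$ orthogonal to $x$. This maps the outer part of that intersection into the inner part, and misses a subset of positive measure. So the radial derivative of $g$ is positive outside $Q_h$. In particular, $g$ has no holes.

We claim that restricting $\hat g$ to $Q_h$ changes its diagrams by $o_P(N^{-1/2})$. Fix a small $\varepsilon>0$. The supergradients of $\hat g$ converge to $\nabla g$, uniformly on compact subsets of the interior of $K$. So whp $\hat g$ increases radially outside $(1-h+\varepsilon)\mathbb B$, and restricting to this ball leaves its diagrams unchanged.

On this ball, compare $\hat g$ with $g+(\hat g-g)\circ\pi$, where $\pi$ is the nearest-point projection onto $Q_h$. The latter function is radially nondecreasing outside $Q_h$, so it has the diagrams of $\hat g|_{Q_h}$. The two functions differ by at most the modulus of continuity of $\hat g-g$ at scale $\varepsilon$. Letting $\varepsilon\to0$ and using Lemma 9 proves the claim. It also holds for $g^*$.

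On $Q_h$, the limit process of Lemma 9 is

$$
-\frac{h^2}{m}\int\left(1-\frac{|y-x|^2}{h^2}\right)_+d\big(\mathbb W-\mathbb W(\mathbb B)P\big)(y),
$$

where $\mathbb W$ is Gaussian white noise with intensity $P$. The $\mathbb W$ part has constant standard deviation of order $h^2/\sqrt m$. After normalizing it and dilating $Q_h$ onto $\mathbb B$, it is a local noise. The remaining part is a random constant of order $h^2$, which is negligible.

Thus, along any sequence $m\to0$ and any sufficiently large $N=N(m)$, the normalized sample and resample can be coupled so as to satisfy Proposition 5 with $\mu=0$. As in Theorem 1(b), whp at least $m^{-0.31}$ holes are reported. Choosing $N(m)$ so that it also nearly attains the lower limit completes the proof. ∎

### A.3 Proof of Theorem 3

(a) By compactness, it suffices to treat a sequence of laws $P^{(N)}$ that converges weakly on $\mathbb B\times[0,1]$. Write $g=g_{P^{(N)}}$ and $\Delta=\Delta_{P^{(N)}}$. Define the deterministic set

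$$
\Theta_N=\{(x,t)\in\Theta:\ x\in\mathbb B,\ \Delta(x,t)\le\tfrac12N^{-1/3}\}.
$$

Let $\delta_N=\|\mathbb G_N\|_\infty/\sqrt N$. By Lemma 9, whp $8\delta_N\le N^{-1/3}$, and we work on this event. Since $|\Delta_{P_N}-\Delta|\le2\delta_N$, we have $\Theta_N\subseteq\hat\Theta$.

Let $x$ be critical for a convex combination of $g$ and $\hat g$. Then $x\in\mathbb B$, and

$$
g(y)-|y-x|^2\le g(x)+2\delta_N\qquad\text{for all }y\in K.
$$

If $t$ is a maximizer in (1) for either $P^{(N)}$ or $P_N$, then $P^{(N)}\varphi_{x,t}\ge g(x)-2\delta_N$. Hence $\Delta(x,t)\le4\delta_N$, and so $(x,t)\in\Theta_N$.

Inequality (7) holds for any choice of maximizers. With Proposition 6, it gives

$$
\sqrt N\,W(\hat g,g)\le T_N(\mathbb G_N),\qquad\text{where }T_N(u)=\sup_{\Theta_N}|u| .
$$

Fix a small $\gamma>0$, and let $q_N$ be the $(1-\alpha-\gamma)$-quantile of $T_N(\mathbb G)$. The maps $T_N$ are all $1$-Lipschitz, so Lemma 9 implies

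$$
\Pr\big(T_N(\mathbb G_N)\le q_N+\varepsilon/2\big)\ge1-\alpha-\gamma-o(1),
$$

$$
\Pr\big(T_N(\mathbb G_N^*)\le q_N-\varepsilon/2\ \big|\ P_N\big)\le1-\alpha-\gamma+o_P(1).
$$

The second bound and $\Theta_N\subseteq\hat\Theta$ show that whp $\sqrt N\,\tilde r\ge q_N-\varepsilon/2$. The first bound then gives coverage at least $1-\alpha-\gamma-o(1)$. Let $\gamma\to0$.

(b) The zero set of $\Delta_P$ over $\mathbb B$ is $\{\theta_1,\dots,\theta_n\}$. Whp, $\hat\Theta$ contains this set and lies in $\{\Delta_P\le2N^{-1/3}\}$, so it shrinks to this set. Hence

$$
\sup_{\hat\Theta}|\mathbb G_N^*|=\max_i|\mathbb G_N^*(\theta_i)|+o_P(1).
$$

Both claims now follow from (9). ∎

### A.4 Proofs of the Properties in Section 4.4

We use the Gaussian isoperimetric inequality in the following form [17]. Let $Y$ be a continuous Gaussian field with variance at most $\sigma^2$, and let $\mathcal A$ be a Borel set of functions with $\Pr(Y\in\mathcal A)\ge1/2$. Then

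$$
\Pr\big(\operatorname{dist}_\infty(Y,\mathcal A)\ge\delta\big)\le e^{-\delta^2/2\sigma^2}.
\tag{10}
$$

*Proof of Proposition 4.* Keep only the squares at distance greater than $2\delta$ from the diagonal. Let $A$ be a nonempty union of kept squares, and let $A^r$ be its closed $r$-neighborhood. Write $n(u,A)$ for the number of points of $\mathrm{Dgm}_q(u)$ in $A$. If $\|u-u'\|_\infty<\delta$, stability gives

$$
n(u,A)\le n(u',A^\delta)\le n(u,A^{2\delta}).
$$

Let $n_A$ be a median of $n(Y,A^\delta)$. Apply (10) to the sets $\{u:n(u,A^\delta)\le n_A\}$ and $\{u:n(u,A^\delta)\ge n_A\}$. Except with probability $2e^{-\delta^2/2\sigma^2}$,

$$
n(Y,A)\le n_A\le n(Y,A^{2\delta}).
$$

With the same exceptional probability, $\min Y$ is within $\delta$ of its median.

There are at most $2^J-1$ sets $A$. So outside an event of the stated probability, all these bounds hold for both $Y$ and $Y'$, and all finite points of both diagrams lie in $\mathcal R$.

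Call a finite point *long* if it is farther than $3\delta$ from the diagonal. Every long point lies in a kept square. Given a set $S$ of long points of $Y$, let $A$ be the union of the kept squares that meet $S$. Then

$$
|S|\le n(Y,A)\le n_A\le n(Y',A^{2\delta}),
$$

and every point of $A^{2\delta}$ is within $3\delta$ of $S$.

By Hall's theorem, some matching between the two diagrams covers all long points of $Y$ and moves each by at most $3\delta$. By symmetry, another covers all long points of $Y'$. The Mendelsohn–Dulmage theorem [18] combines two such matchings into one that covers both sets.

Match the remaining finite points to the diagonal. The infinite points, if present, are within $2\delta$ of each other. ∎

*Proof of Proposition 5.* By Dudley's bound, $E\sup|Z|=O(1)$ on any set of diameter $O(h)$. Cover the window by $O(h^{-D})$ such sets and apply (10) to each. This gives $\|Z\|_\infty\le(1+o_P(1))a$.

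Fix $s$ and $\gamma$ as in (ii), with $\gamma>0$ without loss of generality. Let $\varepsilon>0$ be small. Choose a fixed ball in the window on which the limiting variance exceeds $1-\varepsilon$. In it, place on the order of $h^{-D}$ balls of radius $2Ch$, at mutual distances greater than $Ch$.

The function $\mu$ varies by $o(1)$ on each of these balls, and its range has length $o(a^3)$. By the pigeonhole principle, there is a level $c$ such that $|\mu-c|\le\varepsilon a$ on $h^{-D+o(1)}$ of the balls. If $\mu=0$, take $c=0$.

Call one of these balls *good* if $Z>(s+5\varepsilon)a$ at its center and $Z\le\varepsilon a$ on its boundary sphere. The two conditions are independent, and the second holds whp. So each ball is good with probability at least

$$
h^{D(s+5\varepsilon)^2/(1-\varepsilon)+o(1)}.
$$

Different balls are independent. For small $\varepsilon$, Chebyshev's inequality shows that whp at least $h^{-D\gamma}$ balls are good. Taking $s$ near $1$ gives $\max Z/a\to1$, which proves (i).

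Whp, the boundary spheres of the good balls lie in $\{Y\le c+2.4\varepsilon a\}$, and their centers lie outside $\{Y\le c+(s+3\varepsilon)a\}$. The spheres are linearly independent in the $(D-1)$-st homology of the complement of the centers. So the rank of the inclusion between these two sublevel sets is at least the number of good balls. This proves (ii).

For (iii), the fields $\mu+Z$ and $\mu+\sqrt2Z$ are whp within $2a$ of $\mu$. Their finite diagram points then have coordinates $O(\lambda+a)$. They also lie within $2a$ of the diagonal or of one of the boundedly many points in the diagrams of $\mu$. For fixed $\varepsilon$, this region is covered by

$$
J=O(1+\lambda/a)=o(a^2)
$$

squares of side $\delta=\varepsilon a$. Since $2^{J+2}e^{-\varepsilon^2a^2/6}\to0$, Proposition 4 gives

$$
W(\mu+Z'',\mu+Z)=o_P(a),\qquad W(\mu+Z+Z',\mu+\sqrt2Z)=o_P(a).
$$

The second estimate uses the fact that $Z+Z'$ and $\sqrt2Z$ have the same law. By stability,

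$$
W(\mu+\sqrt2Z,\mu+Z)\le(\sqrt2-1)\|Z\|_\infty .
$$

The triangle inequality proves (iii).

For (iv), apply the good-ball argument to $Y^*/\sqrt2$. It shows that $Y^*$ has a hole born by time $o_P(a)$ and dying after $(\sqrt2-o_P(1))a$. This point is at least $(1/\sqrt2-o_P(1))a$ from the diagonal.

Every hole of $Y$ dies by time $(1+o_P(1))a$. Hence $W_{D-1}(Y^*,Y)\ge(\sqrt2-1-o_P(1))a$, which matches (iii).

Finally, $\min Z/a\to-1$ by symmetry, and $|\min Y|\le W(Y,0)\le\|Y\|_\infty$. ∎

*Proof of Proposition 6.* Let $u=g_1-g_0$, and fix any $b>\sup_{\mathcal C}|u|$. The compact set $F=\{x\in K:|u(x)|\ge b\}$ contains no critical point of any $g_\tau$.

Fix $\tau_0\in[0,1]$. At each $x\in F$, the supergradients of $g_{\tau_0}$ form a compact convex set that misses $0$. So some vector has negative inner product with all of them. If $x\in\partial K$, take this vector to be $-x$.

Supergradients are upper semicontinuous in $(x,\tau)$, so the same vector works at nearby points and nearby $\tau$. Glue finitely many of these vectors with nonnegative smooth bump functions, and multiply by a large constant. We obtain a vector field whose forward flow $\Phi_s$ has three properties for all $\tau$ near $\tau_0$:

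- it maps $K$ into itself;
- it never increases $g_\tau$;
- it decreases $g_\tau$ at rate at least $\max_K|u|$ on a neighborhood of $F$.

Let $\tau,\tau'$ be near $\tau_0$, with $s=|\tau-\tau'|$ small. If $x\in F$, then

$$
g_{\tau'}(\Phi_sx)\le g_{\tau'}(x)-s\max_K|u|\le g_\tau(x).
$$

If $x\in K\setminus F$, then

$$
g_{\tau'}(\Phi_sx)\le g_{\tau'}(x)\le g_\tau(x)+sb .
$$

Thus $\Phi_s$ maps $\{g_\tau\le c\}$ into $\{g_{\tau'}\le c+sb\}$ for every $c$. The same holds with $\tau$ and $\tau'$ exchanged.

The composite $\Phi_{2s}$ is homotopic to the inclusion through the flow, which stays within each sublevel set. So the two persistence modules are $sb$-interleaved, and

$$
W(g_\tau,g_{\tau'})\le b\,|\tau-\tau'| .
$$

By compactness, this holds for consecutive points of a fine enough partition of $[0,1]$. Summing gives $W(g_0,g_1)\le b$. Let $b$ decrease to $\sup_{\mathcal C}|u|$. ∎
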